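# The Price of Forecasting from Unbiased Returns in Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy's future performance in a non-stationary Markov decision process is often forecast by computing an unbiased estimate of its return in each past episode and extrapolating the resulting time series. We determine how much this reduction loses. For linearly drifting MDPs with arbitrarily many states, we find the exact minimax error exponent of forecasts that use the series, and the exact exponent of forecasts that use whole trajectories. With effective horizon $H=1/(1-\gamma)$, reaching error $\varepsilon\to0$ takes $(1/\varepsilon)^{\exp(\Theta(\sqrt H))}$ episodes in the first case and $(1/\varepsilon)^{\Theta(H)}$ in the second. The gap holds for every forecasting function, even with on-policy data. It is caused by late rewards whose own contribution to performance is negligible. Truncating each return gives a biased series that recovers at least half of the optimal exponent, and a fraction tending to one as $\gamma\to1$.

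## 1 Introduction

When an environment drifts and a policy can only be replaced occasionally, the policy has to be chosen for conditions that have not yet been observed. The Prognosticator algorithm of Chandak et al. (2020) does this in two steps. It summarizes episode $i$ by an unbiased estimate $\hat J_i$ of the policy's performance, and then applies a forecasting function $\Psi$ to $\hat J_1,\dots,\hat J_k$. No model is learned, so the number of states plays no role.

The authors use least squares for $\Psi$ and suggest kernel regression, Gaussian processes and ARIMA as alternatives. However, no choice of $\Psi$ can restore information that the first step has removed. We therefore ask: *how well can future performance be forecast from the series $\hat J_1,\dots,\hat J_k$, and can a method that is equally indifferent to the number of states do better?*

**Contributions:** We answer both questions for linear drift. (a) The best mean squared error of any $\Psi$ is $k^{-\omega+o(1)}$, where $\omega$ is a harmonic measure in an ellipse determined by $\gamma$. (b) The best error from whole trajectories is $k^{-\theta+o(1)}$, where $\theta$ is the value of an obstacle problem. (c) The first exponent is exponentially small in $\sqrt H$, while the second is of order $1/H$. We find both in closed form in the regime where they separate. (d) Truncating the returns nearly closes the gap. Without truncation, polynomial least squares can be inconsistent for every choice of degree.

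**Limitations:** (a) The upper bounds assume linear drift on a known time scale. The lower bounds apply to any larger model. (b) We forecast a number of episodes ahead that is proportional to $k$. (c) The results are asymptotic in $k$ and worst-case over the episode length. Our hard instances have length of order $\log k$; for a fixed length, the rate is eventually $1/k$.

## 2 Notation

An MDP has finite state and action sets, a start distribution, a transition kernel $\mathcal P$, reward distributions $\mathcal R$ on $[-1,1]$, and a finite horizon $T$. The discount factor $\gamma\in(0,1)$ is fixed, and $g:=\log(1/\gamma)$. Subscripts index episodes and superscripts index steps, so $R_i^t$ is the reward at step $t$ of episode $i$. The product of the importance ratios of a policy $\pi$ to the behavior policy $\beta_i$ over steps $0,\dots,t$ is $\rho_i(0,t)$.

For $z\in\mathbb C$, let
$$p(z)=\frac{1+z}2,\qquad q(z)=\frac{1-z}2,\qquad Q(z)=\log\big(|p(z)|+|q(z)|\big).$$
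Then $Q\ge0$, with equality on $[-1,1]$. The set $E:=\{Q<g\}$ is the interior of the ellipse with foci $\pm1$ and semi-major axis $1/\gamma$. Let $\mathcal F_n$ be the set of real polynomials with $|f|\le e^{nQ}$ on $\mathbb C$. These have degree at most $n$. The supremum of $|f|$ on a set $I$ is $\|f\|_I$.

## 3 Problem Statement

We measure time by $x\in[-1,1]$ and let the environment move at constant speed between two unknown MDPs.

**Assumption 1 (Linear drift).** The MDP $\mathcal M_x$ has transitions $p(x)\mathcal P_++q(x)\mathcal P_-$ and reward distributions $p(x)\mathcal R_++q(x)\mathcal R_-$. Nothing else depends on $x$.

Fix a policy $\pi$. Let $B_t(x)$ be its expected reward at step $t$ in $\mathcal M_x$, taking rewards after step $T$ to be zero. Its *performance curve* is $J(x)=\sum_t\gamma^tB_t(x)$.

Fix $-1\le a<b<c<1$ and put $I=[a,b]$. Episode $i\le k$ takes place at time $x_i=a+(b-a)i/k$. The target is $J(c)$, the performance $k(c-b)/(b-a)$ episodes after the last observation.

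**Assumption 2 (Coverage).** Each $\beta_i$ may depend on earlier episodes and gives positive probability to every action that $\pi$ can take. For a fixed $W\ge2$ and all $i,t$, $\mathbb E[\rho_i(0,t)^2\mid\text{earlier episodes}]\le W$.

Let $Y_i^t=\rho_i(0,t)R_i^t$. The per-decision importance sampling estimate of $J(x_i)$ is $\hat J_i=\sum_t\gamma^tY_i^t$.

**Problem Statement.** We seek the two minimax risks
$$\mathsf R^{\rm ret}_k=\inf_\Psi\sup\,\mathbb E\big(\Psi(\hat J_1,\dots,\hat J_k)-J(c)\big)^2,\qquad \mathsf R^{\rm traj}_k=\inf_{\hat J}\sup\,\mathbb E\big(\hat J-J(c)\big)^2.$$
Here $\Psi$ is any measurable function, and $\hat J$ is any measurable function of the $k$ trajectories and the policies. The suprema range over all instances satisfying Assumptions 1 and 2, with any number of states and any horizon. Implicit constants may depend on $\gamma,a,b,c,W$.

## 4 Related Work

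Thomas et al. (2017) forecast performance from a series of off-policy estimates, and Chandak et al. (2020) optimize such forecasts. The latter prove unbiasedness and consistency in stationary MDPs, and note that these extend when the basis represents the trend exactly. Later work treats action-dependent change (Chandak et al., 2022) and uses features of time shared by past and future (Shimizu et al., 2025). We know of no earlier minimax comparison of return series with trajectories for this task.

The closest mathematical work concerns analytic continuation. That harmonic measure governs the extrapolation of bounded analytic functions is the classical two-constants theorem. Trefethen (2020) shows that the resulting exponent decays exponentially along a channel, and this is the mechanism behind our asymptotics for $\omega$. Demanet and Townsend (2019) analyze polynomial least squares inside a Bernstein ellipse. The preprint arXiv:2612.45279 studies minimax statistical extrapolation for classes that include functions analytic in an ellipse. These works take the function class as given. Our problem requires finding which curves MDPs generate and what else their returns and trajectories reveal. It turns out that trajectories allow far better forecasts than the analyticity of $J$ alone would permit.

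We borrow several tools. Nacu and Peres (2005) connect Bernstein polynomials, exponential tails and analyticity in Bernoulli factories. Property 2 below is in that spirit and uses the Cauchy–Fantappiè kernel. The duality between linear estimators and two-point bounds follows Donoho (1994), and was combined with complex analysis by Polyanskiy, Suresh and Wu (2017). Hiding states behind random labels is standard in lower bounds with rich observations (e.g., Sekhari et al., 2021). The potential theory we use is in Ransford (1995).

## 5 The Limits of Forecasting

### 5.1 Performance Curves

Linear drift does not produce a linear trend, because the drift acts at every step of an episode. The next two properties describe what it does produce. Let $J^{(n)}=\sum_{t<n}\gamma^tB_t$.

**Property 1 (Growth).** We have $B_t\in\mathcal F_{t+1}$. Hence $(1-\gamma)J^{(n)}\in\mathcal F_n$, $|J^{(n)}|\le n/\gamma$ on $\overline E$, and $|J-J^{(n)}|\le\gamma^n/(1-\gamma)$ on $[-1,1]$.

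**Property 2 (Realization).** Let $f$ be holomorphic on $E$, continuous on $\overline E$, real on the real axis, and bounded by $1$. There are numbers $r_{N,j}\in[-1,1]$ such that, on $[-1,1]$,
$$f=\sum_{N\ge0}\gamma^Nf_N,\qquad f_N=\sum_{j=0}^Nr_{N,j}\binom Njp^jq^{N-j}.$$
In particular, $f$ is a uniform limit on $[-1,1]$ of performance curves.

*Proof.* See Appendix A.

### 5.2 Forecasting from Returns

Let $h$ be the harmonic function on $E\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial E$. Define
$$\omega:=h(c).$$

**Theorem 1 (Returns).** $\mathsf R_k^{\rm ret}=k^{-\omega+o(1)}$. The upper bound is attained by a weighted sum $\sum_i\zeta_i\hat J_i$ whose weights depend only on $\gamma,a,b,c,k$. The lower bound holds with one action, known transitions, and $O(\log^3k)$ states.

With one action, all importance ratios equal one. The lower bound therefore also covers the weighted least-squares variant of Prognosticator.

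Property 2 alone does not give the lower bound, since a nonlinear $\Psi$ might decode individual rewards from the digits of a return. We prevent this by constructing an MDP whose return distribution depends on time only through its mean.

### 5.3 Forecasting from Trajectories

Call a pair $(\lambda,u)$ *admissible* if $\lambda>0$, $u$ is subharmonic on $\mathbb C$, $u\le Q$ everywhere, and $u\le-\lambda$ on $I$. Define
$$\theta=\theta(g):=\inf_{(\lambda,u)\text{ admissible}}\frac{g-u(c)}{\lambda}.$$
Since $u(c)\le0$, and $u\equiv-\lambda$ is admissible for every $\lambda$, we have $0\le\theta\le1$.

**Theorem 2 (Trajectories).** $\mathsf R_k^{\rm traj}=k^{-\theta+o(1)}$. The upper bound is attained by a sum $\sum_t\gamma^t\sum_i\zeta_i^tY_i^t$ whose weights depend only on $\gamma,a,b,c,k$.

An optimal forecaster thus needs no model. It keeps one time series for each step of the episode. The same exponents govern the choice of a policy.

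**Corollary 1 (Policy selection).** Suppose that one of two policies, both satisfying Assumption 2, must be chosen for time $c$. The minimax expected loss relative to the better policy is $k^{-\omega/2+o(1)}$ given their two series of estimates, and $k^{-\theta/2+o(1)}$ given the trajectories.

*Proof.* See Appendix B for these three results.

## 6 Understanding the Gap

Let $\varphi$ map the complement of $I$ conformally onto the exterior of the unit disc, fixing $\infty$, and put $\Gamma=\log|\varphi|$. Thus $\Gamma(c)=\operatorname{arccosh}\frac{2c-a-b}{b-a}$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence $\mathrm{KL}\big(\mathrm{Ber}(p(c))\,\|\,\mathrm{Ber}(p(b))\big)$. Finally, let
$$\tau=\operatorname{arccosh}(1/\gamma),\qquad\Delta=\arccos b-\arccos c,\qquad\Lambda=\frac{\pi\Delta}{2\tau}.$$
As $\gamma\to1$, we have $\Lambda\sim\pi\Delta\sqrt{H/8}$.

**Theorem 3 (Size of the exponents).**

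(a) Fix $a,b,c$. As $\gamma\to1$, $\omega\sim\frac2\pi e^{-\Lambda}$. For every $\gamma$,
$$\min\{1,\,g/\Gamma(c)\}\le\theta\le g/\mathrm{KL}.$$

(b) Fix $a,b$, and let $\gamma\to1$ and $c\downarrow b$ with $\Lambda$ held fixed. Then
$$\omega\to\frac2\pi\arcsin e^{-\Lambda},\qquad\theta\to1-\frac{2\psi}\pi,$$
where $\psi\in(0,\pi/2)$ solves $\tan\psi-\psi=2\Lambda^2/\pi$.

*Proof.* See Appendix C.

Root mean squared error $\varepsilon$ requires $\varepsilon^{-2/\omega+o(1)}$ episodes from returns and $\varepsilon^{-2/\theta+o(1)}$ from trajectories. Part (a) therefore gives the separation stated in the abstract. Part (b) shows that it emerges when the look-ahead is of order $H^{-1/2}$. For large $\Lambda$, the two limits behave as $\frac2\pi e^{-\Lambda}$ and $\Lambda^{-2}$.

| $\Lambda$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| limit of $\omega$ | 0.24 | 0.086 | 0.012 | 0.0002 |
| limit of $\theta$ | 0.34 | 0.16 | 0.054 | 0.015 |

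The gap has an intuitive explanation. To forecast within $\varepsilon$, one must measure the past far more accurately than $\varepsilon$. Rewards with discount weight below $\varepsilon$ hardly affect the target, but they matter at this finer scale. They are also polynomials of high degree in $x$, so they can cancel the evidence that earlier rewards leave on $I$. Once the rewards have been summed, this cancellation cannot be undone.

## 7 Mitigating the Gap

This explanation suggests dropping the late rewards. Let $\hat J_i^{(n)}=\sum_{t<n}\gamma^tY_i^t$, which is a biased estimate of $J(x_i)$.

**Theorem 4 (Truncated returns).**

(a) For every $g'>0$, there are $n=O(\log k)$ and weights $\zeta_i$, independent of the instance, such that $\sum_i\zeta_i\hat J_i^{(n)}$ has mean squared error $O(k^{-\vartheta}\log^2k)$, where
$$\vartheta=\frac{g\,\theta(g')}{g+g'}.$$
The choice $g'=g$ gives $\vartheta=\theta/2$. For fixed $a,b,c$, the choice $g'=\sqrt g$ gives $\vartheta/\theta\to1$ as $\gamma\to1$.

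(b) Let $n=\lceil\log k/(2g+2\Gamma(c))\rceil$. Ordinary least squares with polynomials of degree $n$, applied to the $\hat J_i^{(n)}$, has mean squared error $O(k^{-g/(g+\Gamma(c))}\log^2k)$.

Part (b) is Prognosticator's own forecast, with a polynomial basis and shortened episodes. Its exponent already has the optimal order $1/H$. The shortening cannot be omitted.

**Theorem 5 (Untruncated returns).** Suppose $\min_{\partial E}\Gamma<\Gamma(c)$, which holds for all $\gamma$ sufficiently close to $1$. For every sequence of dimensions $1\le d_k\le k$, least squares with basis $1,x,\dots,x^{d_k-1}$ applied to the $\hat J_i$ has worst-case mean squared error bounded away from zero.

*Proof.* See Appendix D for both theorems.

The weights in Theorems 1, 2 and 4 do not depend on the policy. These forecasts can therefore be differentiated in the policy parameters term by term, as in Prognosticator.

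## 8 Conclusion

Under linear drift, a series of unbiased performance estimates has an exponentially worse forecasting exponent than the trajectories from which it was computed. A univariate series is still nearly sufficient, provided that the returns are truncated at a length matched to the amount of data. Open questions include choosing this length without knowing the time scale of the drift, and finding the exponents when the importance ratios have moments that grow with the step.

## References

- Chandak, Y., Theocharous, G., Shankar, S., White, M., Mahadevan, S., and Thomas, P. S. (2020). Optimizing for the future in non-stationary MDPs. *ICML*.
- Chandak, Y., et al. (2022). Off-policy evaluation for action-dependent non-stationary environments. *NeurIPS*; arXiv:2301.10330.
- Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
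- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed.
- Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.*
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Shimizu, T., et al. (2025). Off-policy evaluation and learning for the future under non-stationarity. arXiv:2506.20417.
- Thomas, P. S., Theocharous, G., Ghavamzadeh, M., Durugkar, I., and Brunskill, E. (2017). Predictive off-policy policy evaluation for nonstationary decision problems, with applications to digital marketing. *IAAI*.
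- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60; arXiv:1908.11097.

# Supplementary Material

## A Proofs for the Properties of Performance Curves

**Proof of Property 1.** The quantity $B_t(x)$ is multilinear in $t$ transition kernels and one reward distribution. Expanding gives
$$B_t=\sum_{\sigma\in\{+,-\}^{t+1}}p^{\#_+(\sigma)}q^{\#_-(\sigma)}\,r_\sigma,$$
where $\#_\pm$ counts signs and each $r_\sigma\in[-1,1]$ is an expected reward. Hence $|B_t|\le(|p|+|q|)^{t+1}$. The other claims follow by summing over $t$. ∎

**Proof of Property 2.** For $z\in\partial E$, let $\xi=\overline{p(z)}/|p(z)|$ and $\eta=\overline{q(z)}/|q(z)|$. The affine function $\ell(x)=\gamma(\xi p(x)+\eta q(x))$ has slope $\kappa=\gamma(\xi-\eta)/2$. It satisfies $\ell(z)=1$, and $|\ell|\le\gamma$ on $[-1,1]$. Therefore, for $x\in[-1,1]$,
$$\frac1{z-x}=\frac{\kappa}{1-\ell(x)}=\kappa\sum_{N\ge0}\gamma^N\big(\xi p(x)+\eta q(x)\big)^N.$$
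Cauchy's formula gives the expansion, with
$$r_{N,j}=\operatorname{Re}\frac1{2\pi i}\oint_{\partial E}f(z)\,\kappa\,\xi^j\eta^{N-j}\,dz.$$
Since $|\kappa|\le\gamma$ and $\partial E$ has length at most $2\pi/\gamma$, we get $|r_{N,j}|\le1$.

Now consider the *counting chain*. It starts at $(0,0)$ and moves from $(t,j)$ to $(t+1,j+1)$ under $\mathcal P_+$ and to $(t+1,j)$ under $\mathcal P_-$. With reward $r_{t,j}$ at $(t,j)$, its performance curve is $\sum_{t\le T}\gamma^tf_t$. Let $T\to\infty$. ∎

## B Proofs for the Minimax Rates

### B.1 Upper Bounds

For each $t$, the errors $Y_i^t-B_t(x_i)$ are martingale differences in $i$ with variance at most $W$. So, for deterministic $\zeta\in\mathbb R^k$,
$$\Big\|\sum_i\zeta_i\big(Y_i^t-B_t(x_i)\big)\Big\|_{L^2}\le\sqrt W\,\|\zeta\|_2.\tag{1}$$

Let $f$ be a polynomial of degree at most $n$, with $n\ge1$ and $k\ge8n^2$. By Markov's inequality $\|f'\|_I\le2n^2\|f\|_I/(b-a)$, we have $|f|\ge\|f\|_I/2$ on a subinterval of length $(b-a)/(4n^2)$. That subinterval contains at least $k/(8n^2)$ of the $x_i$. Writing $\mathbf f=(f(x_i))_{i\le k}$, we obtain
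$$\sqrt k\,\|f\|_I\le6n\|\mathbf f\|_2.\tag{2}$$

**Lemma 1 (Weights).** Let $k\ge8n^2$ and $\alpha\in[0,1]$. Let $\mathcal F$ be a convex symmetric set of real polynomials of degree at most $n$ on which $|f(c)|\le M\|f\|_I^\alpha$. Then some $\zeta\in\mathbb R^k$ satisfies
$$\|\zeta\|_2\le6nMk^{-\alpha/2},\qquad\sup_{f\in\mathcal F}|f(c)-\zeta^\top\mathbf f|\le Mk^{-\alpha/2}.$$

*Proof.* For $y\ge0$ we have $y^\alpha\le k^{-\alpha/2}(1+\sqrt k\,y)$. With (2), this gives $|f(c)|\le Mk^{-\alpha/2}(1+6n\|\mathbf f\|_2)$. Thus
$$\sup_{f\in\mathcal F}\ \min_{\|\zeta\|_2\le6nMk^{-\alpha/2}}\big(f(c)-\zeta^\top\mathbf f\big)\le Mk^{-\alpha/2}.$$
The objective is affine in each argument and the ball is compact, so the minimax theorem exchanges the two operations. Symmetry of $\mathcal F$ gives the absolute value. ∎

In the next two proofs, $n=\lceil\log k/g\rceil$, so that $|J-J^{(n)}|=O(1/k)$ on $[-1,1]$.

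**Upper bound in Theorem 1.** Let $\mathcal F$ consist of the real polynomials of degree at most $n$ that are bounded by $1$ on $E$. The two-constants theorem gives $|f(c)|\le\|f\|_I^\omega$ on $\mathcal F$. Take $\zeta$ from Lemma 1. Since $\gamma J^{(n)}/n\in\mathcal F$, the bias of $\sum_i\zeta_i\hat J_i$ is at most
$$(n/\gamma)k^{-\omega/2}+O\big((1+\sqrt k\|\zeta\|_2)/k\big).$$
By (1), its standard deviation is at most $\sqrt W\|\zeta\|_2/(1-\gamma)$. Both are $O(k^{-\omega/2}\log k)$. ∎

**Upper bound in Theorem 2.** Every $f\in\mathcal F_m$ satisfies
$$|f(c)|\le e^{mg}\,\|f\|_I^{\theta(g)}.\tag{3}$$
If $0<\|f\|_I<1$, this follows from the definition of $\theta$ with $u=m^{-1}\log|f|$ and $\lambda=-m^{-1}\log\|f\|_I$. The remaining cases are immediate.

For each $t<n$, apply Lemma 1 to $\mathcal F_{t+1}$ with $M=\gamma^{-t-1}$ and $\alpha=\theta$, and call the weights $\zeta^t$. By (1), $\gamma^t\sum_i\zeta_i^tY_i^t$ estimates $\gamma^tB_t(c)$ with $L^2$ error $O(nk^{-\theta/2})$. Summing over $t<n$ gives $L^2$ error $O(k^{-\theta/2}\log^2k)$. ∎

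### B.2 A Testing Bound

We use Le Cam's method. Suppose two priors, indexed by $\sigma=\pm1$, have $J(c)=\sigma v$ and induce data distributions at total variation distance at most $1/2$. Then every guess of $\sigma$ fails with probability at least $1/4$ on some instance. Hence the minimax risk is at least $v^2/4$.

Two random signs with means $\pm\mu$ have Kullback–Leibler divergence $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$ when $|\mu|\le1/2$. For $k$ independent signs with means $\sigma\mu_i$, where $|\mu_i|\le1/(4\sqrt k)$, the total divergence is thus at most $3/16$. By Pinsker's inequality, the total variation distance is below $1/3$.

### B.3 Lower Bound for Returns

**An extremal curve.** Fix $\epsilon\in(0,1)$ and extend $h$ by $1$ on $I$. Then $h$ is superharmonic on $E$, harmonic off $I$, and zero on $\partial E$. By the Riesz representation, $h=\int G_E(\cdot,y)\,d\nu(y)$, where $G_E$ is the Green function of $E$ and $\nu$ is a finite measure on $I$.

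Choose measures $\nu_m=(\nu(I)/m)\sum_{j\le m}\delta_{y_{m,j}}$ on $I$ that converge weakly to $\nu$. Their potentials converge to $\omega$ at $c$. Since $G_E$ is lower semicontinuous on $I\times I$, the minima of their potentials over $I$ have limit inferior at least $1$.

Let $\chi_y$ map $E$ conformally onto the unit disc with $\chi_y(y)=0$ and $\chi_y'(y)>0$, so that $-\log|\chi_y|=G_E(\cdot,y)$. The product $f_*=\prod_j\chi_{y_{m,j}}$ satisfies the hypotheses of Property 2. For a large fixed $m$, the preceding limits give
$$0<\|f_*\|_I<1,\qquad |f_*(c)|\ge\|f_*\|_I^{\omega+\epsilon}.$$

Let $f$ be the smallest power of $f_*$ with $\|f\|_I\le1/(2\sqrt k)$. Expand $f$ by Property 2, and put $\tilde f=\sum_{N<n}\gamma^Nf_N$ with $n=\lceil\log k/g\rceil$. Then $|f-\tilde f|=O(1/k)$ on $[-1,1]$. For large $k$ and a constant $C_\epsilon>0$,
$$\|\tilde f\|_I\le k^{-1/2},\qquad|\tilde f(c)|\ge C_\epsilon k^{-(\omega+\epsilon)/2}.\tag{4}$$

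**An MDP whose return reveals only its mean.** There is one action. The start state selects $N$ uniformly from $\{0,\dots,n-1\}$. The MDP remembers $N$, runs the counting chain until step $N$, and then enters an absorbing state. This takes $O(n^3)$ states. With $m_N=\lceil\gamma^{-N}\rceil$, there are two rewards:

- At step $0$, the reward $U$ is uniform on $\{-1+(2l-1)/m_N:1\le l\le m_N\}$.
- At step $N$ with count $j$, the reward is $\gamma^{-N}S/m_N$, where $S$ is a random sign with mean $\sigma\gamma^Nm_Nr_{N,j}/4$.

All other rewards are zero. When $N=0$, we have $U=0$ and only the second reward is paid. Since $1\le\gamma^Nm_N\le2$, the rewards lie in $[-1,1]$ and the mean of $S$ is valid.

The return is $U+S/m_N$, and $U$ and $S$ are independent given $N$. Given $N$, the return lies on the grid $\{-1+2l/m_N:0\le l\le m_N\}$. Each interior grid point is reached from one value of $U$ if $S=1$ and from another if $S=-1$. Its probability is therefore $1/m_N$, whatever the law of $S$. Only the endpoints depend on $x$ or $\sigma$. Averaging over $N$ gives
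$$\Pr(\hat J_i=\pm1)=\frac{A\pm\sigma\tilde f(x_i)/4}{2n},\qquad A:=\sum_{N<n}\frac1{m_N}\ge1.$$
Since $U$ has mean zero, the performance curve is $J=\sigma\tilde f/(4n)$.

The only information about $\sigma$ in $\hat J_i$ is its sign on the event $|\hat J_i|=1$. The probability of this event does not depend on $\sigma$, and by (4) the conditional mean of the sign has modulus at most $1/(4\sqrt k)$. Section B.2 gives
$$\mathsf R_k^{\rm ret}\ge\frac{\tilde f(c)^2}{64n^2}\ge k^{-\omega-\epsilon-o(1)}.$$
Let $\epsilon\downarrow0$. This completes the proof of Theorem 1. ∎

### B.4 Lower Bound for Trajectories

We first replace subharmonic functions by polynomials, using the standard homogenization argument of pluripotential theory. We need the equality of polynomial and plurisubharmonic hulls (Hörmander, 1990, Theorem 4.3.4): if $K\subset\mathbb C^2$ is compact, $U$ is plurisubharmonic on $\mathbb C^2$, and $U(y)>\sup_KU$, then some polynomial $F$ has $\|F\|_K\le1<|F(y)|$.

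**Lemma 2 (Extremal polynomials).** Let $(\lambda,u)$ be admissible with $u(c)>-\infty$, and let $\epsilon>0$. There are $n_0\ge1$ and $f_*\in\mathcal F_{n_0}$ with $\|f_*\|_I\le e^{-n_0\lambda}$ and $|f_*(c)|\ge e^{n_0(u(c)-\epsilon)}$.

*Proof.* The function
$$U(v_1,v_2)=\log|v_1+v_2|+u\Big(\frac{v_1-v_2}{v_1+v_2}\Big)$$
is plurisubharmonic off the line $v_1+v_2=0$, and is at most $\log(|v_1|+|v_2|)$. It therefore extends plurisubharmonically to $\mathbb C^2$ with the same bound. It is nonpositive on
$$K=\{|v_1|+|v_2|\le1\}\cup\{s\,(p(x),q(x)):x\in I,\ s\in\mathbb C,\ |s|\le e^\lambda\},$$
and equals $\epsilon$ at $y=e^{\epsilon-u(c)}(p(c),q(c))$. Take $F$ as above.

The set $K$ is invariant under multiplication by unit complex numbers. By averaging, every homogeneous part of $F^m$ is bounded by $1$ on $K$. There are $O(m)$ such parts, while $|F(y)|^m$ grows exponentially. So for large $m$, one part $F_0$ has $|F_0(y)|>1$. Its degree $d$ is necessarily positive.

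By homogeneity, $f(z)=F_0(p(z),q(z))$ satisfies $|f|\le e^{dQ}$, $\|f\|_I\le e^{-d\lambda}$ and $|f(c)|\ge e^{d(u(c)-\epsilon)}$. Take $f_*(z)=f(z)\overline{f(\bar z)}$ and $n_0=2d$. ∎

Let $n$ be the smallest multiple of $n_0$ with $n\ge\log k/(2\lambda)$, and put $f=f_*^{n/n_0}\in\mathcal F_n$. Then $\|f\|_I\le k^{-1/2}$.

Write $f=\sum_jr_j\binom njp^jq^{n-j}$. The corresponding homogeneous polynomial is bounded by $(|v_1|+|v_2|)^n$. Cauchy's estimate on the torus with radii $j/n$ and $1-j/n$ gives
$$|r_j|\binom nj(j/n)^j(1-j/n)^{n-j}\le1.$$
The factor multiplying $|r_j|$ is the largest probability of a $\mathrm{Binomial}(n,j/n)$ variable, so it is at least $1/(n+1)$. Hence $|r_j|\le n+1$.

**An MDP whose states reveal nothing.** Run the counting chain until step $n$, with every state $(t,j)$ split into $M=3(n+1)k^2$ copies. At each step, including step $0$, the copy is chosen independently and uniformly. The only nonzero reward is a sign at step $n$, with mean $\sigma r_j/(2n+2)$. Under each prior, the states in each layer $t$ are named by an independent uniformly random permutation, which stays fixed across episodes. For every naming,
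$$J=\frac{\sigma\gamma^nf}{2n+2}.$$

With probability at least $1-(n+1)k^2/(2M)=5/6$, the $k$ episodes use distinct copy indices in every layer. This event is independent of the counts and rewards. On it, the observed names in each layer form a uniformly random $k$-tuple of distinct names, independently of the counts, the rewards and $\sigma$.

The final rewards are independent signs with means $\sigma f(x_i)/(2n+2)$, of modulus at most $1/(4\sqrt k)$. The two data distributions are therefore within total variation distance $1/6+1/3$. Section B.2 gives
$$\mathsf R_k^{\rm traj}\ge\frac{\gamma^{2n}f(c)^2}{16(n+1)^2}\ge k^{-(g-u(c)+\epsilon)/\lambda-o(1)}.$$
Let $\epsilon\downarrow0$ and optimize over $(\lambda,u)$. This completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Choosing the policy with the larger forecast loses at most the sum of the two forecast errors. This gives the upper bounds.

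For the lower bounds, add to either construction a second initial action that leads to zero rewards throughout. The two policies take the two initial actions, and the behavior policy chooses between them with a fair coin. Assumption 2 then holds with $W=2$. The new data can be simulated from the old, and choosing the better policy amounts to guessing $\sigma$. By Section B.2, the worst-case expected loss is at least $|J(c)|/4$. ∎

## C Proofs for the Size of the Exponents

Write $\alpha_x=\arccos x$. We use the identity
$$Q(\cos w)=\log\big(|\cos(w/2)|^2+|\sin(w/2)|^2\big)=\log\cosh(\operatorname{Im}w).\tag{5}$$
In particular, $g=\log\cosh\tau$, and the preimage of $E$ under cosine is the strip $|\operatorname{Im}w|<\tau$.

### C.1 The Exponent for Returns

Remove a real half-line from the strip. Its harmonic measure, seen from the real point at distance $d$ beyond its tip, is
$$\omega_0(d)=\tfrac2\pi\arcsin e^{-\pi d/(2\tau)}.$$
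Indeed, $w\mapsto(e^{\pi w/\tau}-1)^{1/2}$ maps the strip minus $(-\infty,0]$ onto the right half-plane, and the half-line corresponds to the segment between $-i$ and $i$.

The number $\omega$ is the harmonic measure in the strip, seen from $\alpha_c$, of the preimage of $I$. This preimage contains $[\alpha_b,\alpha_a]$ and is contained in $(-\infty,-\alpha_b]\cup[\alpha_b,\infty)$. Union bounds on Brownian hitting probabilities give
$$\omega_0(\Delta)-\omega_0(\Delta+\alpha_a-\alpha_b)\le\omega\le\omega_0(\Delta)+\omega_0(\Delta+2\alpha_c).$$
In both regimes of Theorem 3, $\tau\to0$ while $\alpha_a-\alpha_b$ and $\alpha_c$ stay bounded below. Thus $\omega\sim\omega_0(\Delta)$, which proves both claims about $\omega$.

### C.2 Bounds on the Exponent for Trajectories

If $(\lambda,u)$ is admissible, then $u-\Gamma$ is subharmonic off $I$ and bounded above near infinity. The maximum principle gives $u(c)\le\Gamma(c)-\lambda$. Since also $u(c)\le0$,
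$$\frac{g-u(c)}\lambda\ge\frac{g+(\lambda-\Gamma(c))_+}\lambda\ge\min\{1,\,g/\Gamma(c)\}.$$

For the upper bound, take
$$u(z)=p(c)\log\frac{|p(z)|}{p(c)}+q(c)\log\frac{|q(z)|}{q(c)}.$$
This function is subharmonic, and $u\le Q$ by Jensen's inequality. It vanishes at $c$ and is at most $-\mathrm{KL}$ on $I$. Hence $\theta\le g/\mathrm{KL}$, which completes Theorem 3(a).

### C.3 The Limit of the Exponent for Trajectories

We first solve the limiting obstacle problem by the classical hodograph method, and then compare it with the original problem. Write $z=\xi+iy$, and let
$$\Omega=\{|y|<1,\ \xi<\tfrac2\pi(1-y\operatorname{artanh}y)\},\qquad\Omega'=\Omega\setminus(-\infty,0].$$

**Lemma 3 (Limiting obstacle problem).** There is a continuous subharmonic function $V$ on $\mathbb C$ with the following properties.

(a) $V$ is harmonic on $\Omega'$, equals $y^2/2$ outside $\Omega$, and equals $-1/2$ on $(-\infty,0]$.

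(b) $V$ is even in $y$ and nondecreasing in $\xi$, and $-1/2\le V\le y^2/2$.

(c) At the real point $\xi=\frac2\pi(1-\psi\cot\psi)$, where $0<\psi<\pi/2$,
$$V_\xi=\cot\psi,\qquad V=-\frac12+\frac\psi\pi+\frac{\xi\cot\psi}2.$$

*Proof.* On the upper half-plane, define
$$Z(w)=\frac1\pi\int_{-1}^1\frac{t\,dt}{t-w}=\frac1\pi\Big(2+w\log\frac{w-1}{w+1}\Big).$$
Its boundary values are
$$Z(w)=\tfrac2\pi(1-w\operatorname{artanh}w)+iw\quad(|w|<1),\qquad Z(w)=-\tfrac2\pi\sum_{j\ge1}\frac{w^{-2j}}{2j+1}\quad(|w|>1).$$
Moreover, $Z(\infty)=0$ and $\operatorname{Re}Z\to-\infty$ as $w\to\pm1$. The boundary values traverse $\partial\Omega$ once and each side of the slit once. By the argument principle, with indentations at $\pm1$, $Z$ maps the upper half-plane conformally onto $\Omega'$. Also $Z(-\bar w)=\overline{Z(w)}$, and the first quadrant maps to the upper half of $\Omega'$.

On $\Omega'$, put $V(z)=\operatorname{Im}\int_{2/\pi}^zZ^{-1}$, so that $V_y+iV_\xi=Z^{-1}$. Then $V$ is even in $y$, $V_\xi>0$, and $V_y$ has the sign of $y$.

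On $\partial\Omega$ we have $Z^{-1}=y$. So $V$ joins $y^2/2$ with matching gradient, and we extend it by $y^2/2$.

On the slit, $V_\xi=0$, while $V_y>1$ just above and $V_y<-1$ just below. At the tip, $Z^{-1}(z)=O(|z|^{-1/2})$. Thus $V$ extends continuously, is constant on the slit, and is subharmonic across it, the tip being removable.

Finally, $Z(i\cot\psi)=\frac2\pi(1-\psi\cot\psi)$, which gives the first formula in (c). The second follows by differentiating in $\psi$ and using $V(2/\pi)=0$. Letting $\psi\downarrow0$ gives $V(0)=-1/2$. The bounds in (b) follow from monotonicity in $\xi$ and $|y|$. ∎

Let $D=\Delta/\tau=2\Lambda/\pi$, and define
$$\theta_\infty=\min_{s>0}\big\{s^{-2}-2V(D/s)\big\}.$$
With $\xi=D/s$, the objective is $\xi^2/D^2-2V(\xi)$. It increases for $\xi\ge2/\pi$. On $(0,2/\pi)$, its derivative $2\xi/D^2-2\cot\psi$ is increasing, and vanishes when $\xi\tan\psi=D^2$. This condition is $\tan\psi-\psi=2\Lambda^2/\pi$. Substitution in Lemma 3(c) gives $\theta_\infty=1-2\psi/\pi$. It remains to prove that $\theta\to\theta_\infty$.

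**Lower limit.** Let $(\lambda,u)$ be admissible, and put
$$v(z)=\frac{u(\cos(\alpha_b-\tau z))}\lambda,\qquad s=\frac{\sqrt{2\lambda}}\tau,\qquad L=\frac{\alpha_a-\alpha_b}\tau.$$
By (5), $v\le y^2/s^2$. Also $v\le-1$ on $[-L,0]$, and $v(D)=u(c)/\lambda$.

The function $v(z)-2V(z/s)$ is subharmonic and bounded above on $s\Omega'$. It is at most $0$ on $s\,\partial\Omega$ and on $[-L,0]$, and at most $1$ on the rest of the slit. By the extended maximum principle, it is bounded by the harmonic measure of $(-\infty,-L]$ in $\mathbb C\setminus(-\infty,0]$. At $D$, that measure is $\frac2\pi\arctan\sqrt{D/L}$. Hence
$$v(D)\le2V(D/s)+\sqrt{D/L}.$$
If $D\notin s\Omega$, the same bound holds because $v(D)\le0=V(D/s)$.

Since $2g/\tau^2\le1$ and $V(D/s)\le0$, it follows that
$$\frac{g-u(c)}\lambda=\frac{2g}{\tau^2}\,s^{-2}-v(D)\ge\frac{2g}{\tau^2}\,\theta_\infty-\sqrt{D/L}.$$
The right side does not depend on $(\lambda,u)$ and tends to $\theta_\infty$.

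**Upper limit.** Let $s$ attain $\theta_\infty$, and put
$$v_0(z)=2V(z/s)-(|y|/s-1)_+^2,\qquad\lambda=\tfrac12s\tau\tanh(s\tau).$$
The function $v_0$ is subharmonic: it equals $2V(z/s)$ for $|y|<s$, and outside the closure of $s\Omega$ it is a convex function of $y$ alone. Moreover,
$$v_0\le y^2/s^2-(|y|/s-1)_+^2\le\lambda^{-1}\log\cosh(\tau y).\tag{6}$$
For the second inequality, compare derivatives in $y\ge0$ and use $\tanh(\tau y)\ge\min\{y/s,1\}\tanh(s\tau)$.

Define $u(\cos w)=\lambda v_0((\alpha_b-w)/\tau)$ for $0\le\operatorname{Re}w\le\pi$. Evenness in $y$ makes $u$ well defined and continuous on $\mathbb C$. On the rest of the $w$-plane, $u\circ\cos$ is obtained by reflection in the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=\pi$.

Near the first line, it depends only on $\operatorname{Im}w$ once $\alpha_b/\tau>2s/\pi$. Near the second, it is the maximum of a subharmonic function and its mirror image, because $v_0$ is nondecreasing in $\xi$. Hence $u$ is subharmonic off $\pm1$, and these two points are removable.

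By (5) and (6), $u\le Q$. Also $u=-\lambda$ on $[-1,b]$. Therefore $(\lambda,u)$ is admissible, and
$$\theta\le g/\lambda-2V(D/s)\longrightarrow s^{-2}-2V(D/s)=\theta_\infty.$$
This completes the proof of Theorem 3. ∎

## D Proofs for Truncated and Untruncated Returns

**Proof of Theorem 4.** (a) Inequality (3) holds with $g'$ in place of $g$. Apply Lemma 1 to $\mathcal F_n$ with $M=e^{ng'}$ and $\alpha=\theta(g')$. By Property 1 and (1), the forecast has $L^2$ error
$$O\big(ne^{ng'}k^{-\theta(g')/2}+e^{-ng}\big).$$
Taking $n=\lceil\theta(g')\log k/(2g+2g')\rceil$ gives the stated rate.

The ratio $\theta(g)/g=\inf(1-u(c)/g)/\lambda$ is nonincreasing in $g$. By Theorem 3(a), it has a finite positive limit as $g\downarrow0$. With $g'=\sqrt g$,
$$\frac{\vartheta}{\theta(g)}=\frac{\theta(g')/g'}{\theta(g)/g}\cdot\frac{g'}{g+g'}\longrightarrow1.$$

(b) The least-squares weights satisfy $\zeta^\top\mathbf f=f(c)$ whenever $\deg f\le n$, and have the smallest norm among weights that do so. By (2) and Bernstein's bound $|f(c)|\le e^{n\Gamma(c)}\|f\|_I$, for $k\ge8n^2$,
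$$\|\zeta\|_2=\sup_{\deg f\le n}\frac{|f(c)|}{\|\mathbf f\|_2}\le\frac{6ne^{n\Gamma(c)}}{\sqrt k}.\tag{7}$$
The forecast is unbiased for $J^{(n)}(c)$. Its $L^2$ error for $J(c)$ is thus $O(ne^{n\Gamma(c)}k^{-1/2}+e^{-ng})$. Substituting $n$ gives the claim. ∎

**Proof of Theorem 5.** The hypothesis holds for $\gamma$ near $1$ because $\partial E$ then comes arbitrarily close to $I$, where $\Gamma$ vanishes.

Suppose that the worst-case root mean squared error $\varepsilon_k$ tends to zero along a subsequence. Write $d=d_k$, and let $\zeta$ be the least-squares weights.

An MDP whose only reward is a fair sign at step $0$ shows that $\|\zeta\|_2\le\varepsilon_k$. The weights reproduce the Chebyshev polynomial of $I$ of degree $d-1$, so
$$\tfrac12e^{(d-1)\Gamma(c)}\le\|\zeta\|_1\le\sqrt k\,\varepsilon_k.$$
Hence $d=O(\log k)$, and (7) gives $\|\zeta\|_1\le6de^{d\Gamma(c)}$ for large $k$.

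Define
$$C(z)=\frac1{z-c}-\sum_i\frac{\zeta_i}{z-x_i},\qquad F(z)=(z-c)\,C(z)\Big(\frac{\varphi(z)}{\varphi(c)}\Big)^d.$$
Reproduction of polynomials of degree below $d$ gives $C(z)=O(z^{-d-1})$ at infinity. So $F$ is holomorphic off $I$, including at infinity, and $F(c)=1$.

By hypothesis, there are $\eta>0$ and a closed disc $K$ outside $\overline E$ on which $\eta<\Gamma<\Gamma(c)-\eta$. We bound $F$ in two ways.

- The curve $\{\Gamma=\eta/d\}$ is at distance at least a constant times $d^{-2}$ from $I$. The bound on $\|\zeta\|_1$ gives $|F|=O(d^3)$ on this curve. By the maximum principle, the same bound holds on $\{\Gamma\ge\eta\}$.
- By Property 2, $|f(c)-\zeta^\top\mathbf f|\le\varepsilon_k$ for every $f$ satisfying its hypotheses. For $z\in K$, the real and imaginary parts of $x\mapsto1/(z-x)$ on the real axis extend holomorphically to $\overline E$, with a bound uniform in $z$. Hence $|C|=O(\varepsilon_k)$ on $K$, and $|F|=O(\varepsilon_ke^{-\eta d})$ there.

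Let $h_0>0$ be the harmonic measure of $\partial K$ at $c$ in the domain $\{\Gamma>\eta\}\setminus K$ on the Riemann sphere. It does not depend on $k$. The two-constants theorem gives
$$1=|F(c)|=O\big(d^3e^{-\eta h_0d}\,\varepsilon_k^{h_0}\big)=O\big(\varepsilon_k^{h_0}\big),$$
which contradicts $\varepsilon_k\to0$. ∎
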